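# The price of choosing among $M$ kernels in density estimation

Claude

*Autonomous unpublished manuscript*

We study the estimation of a probability density $p\in L_2(\mathbb R^d)$ from $n$ observations when $M$ kernel estimators are available. We construct an estimator whose root mean integrated squared error exceeds that of the best of them by at most $C\|p\|_2(\log M)/\sqrt n$, where $C$ is an absolute constant. Only square integrability is required of the density and of the kernels. The resulting price $(\log M)^2/n$ is larger than the classical aggregation rate $(\log M)/n$, and we show that it is unavoidable when $M$ is large and $\log M\le\sqrt n$. More generally, for any fixed leading constant greater than one and all large $n$ and $M$, we find the order of the optimal remainder over the unit ball of $L_s$, $2\le s\le\infty$, for the least favourable kernels. As a consequence, for families of $M_n$ kernels with squared norms at least $D_n$, where $D_n\to\infty$ and $D_n=o(n)$, asymptotic optimality at every square-integrable density can be guaranteed if and only if $\log M_n=O(\sqrt{D_n})$.

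*Keywords:* aggregation; kernel oracle; median of means; oracle inequalities; unbounded densities

## 1. Introduction

Rigollet (2006) showed that a single density estimator can do asymptotically as well as the kernel estimators built from a whole class of kernels, each with its best bandwidth. His kernels have monotone Fourier transforms. His densities have integrable characteristic functions and are therefore bounded. Here we ask what can be done when the kernels are arbitrary and the density is only square integrable, which is the least that is needed for the risk to be finite. We prove an oracle inequality in this generality, together with a matching lower bound.

Let $X_1,\dots,X_n$ be independent random vectors with density $p\in L_2(\mathbb R^d)$. We write $\|\cdot\|_s$ for the norm of $L_s(\mathbb R^d)$ and $\|\cdot\|=\|\cdot\|_2$. The *mean integrated squared error* (MISE) of an estimator $\hat p$ is $R_n(\hat p,p)=\mathbb E_p\|\hat p-p\|^2$. A *kernel* is any real function $K\in L_2(\mathbb R^d)$, the bandwidth being absorbed into $K$. It defines the estimator
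$$\hat p_K(x)=\frac1n\sum_{i=1}^nK(x-X_i).$$
Given kernels $K_1,\dots,K_M$, $M\ge2$, put
$$R_n^*(p)=\min_{1\le j\le M}R_n(\hat p_{K_j},p),\qquad L=\log M .$$
We construct an estimator $\tilde p$, with no tuning parameter, such that
$$\sqrt{R_n(\tilde p,p)}\le\sqrt{R_n^*(p)}+C\,\frac{\|p\|L}{\sqrt n}\tag{1.1}$$
for all $n$, $M$ and $d$, all kernels and all square-integrable densities. Here and below, $C$ is an absolute constant that may change from line to line. In particular, for every $0<\varepsilon\le1$,
$$R_n(\tilde p,p)\le(1+\varepsilon)R_n^*(p)+C\,\frac{\|p\|^2L^2}{\varepsilon n}.\tag{1.2}$$

The choice of a bandwidth for a bounded density has been studied by Stone (1984), Wegkamp (1999) and Goldenshluger and Lepski (2011), among others. Dalelane (2005) uses cross-validation over kernels with monotone Fourier transforms. Efromovich (2008) proves oracle inequalities for blockwise shrinkage when the characteristic function is not integrable. All these results concern families with a particular structure.

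Unstructured families are the subject of aggregation theory (Tsybakov 2003). For a bounded density and $M$ fixed bounded functions, mimicking the best function costs a term of order $L/n$; see Juditsky *et al.* (2008) and Bellec (2017). Aggregation is applied to kernel estimators by setting aside part of the sample, as in Rigollet and Tsybakov (2007). In Gaussian models, linear estimators can be aggregated without this loss (Leung and Barron 2006; Bellec 2018). Birgé (2014) treats unbounded densities by a non-constructive procedure, and shows that $\|p\|_\infty$ cannot be removed from general model selection bounds for the $L_2$ loss.

The work closest to ours is that of Lerasle *et al.* (2016), who select from a general finite family of kernels. Their inequality has leading constant $1+O(\varepsilon)$ and a remainder of order $\Upsilon L^2/(\varepsilon n)$. For convolution kernels, $\Upsilon$ is at least $\|p\|_\infty\max_j\|K_j\|_1^2$ and $\max_jK_j(0)/\|K_j\|^2$, and the kernels must satisfy $\|K_j\|_\infty\|K_j\|_1\le n$. None of these quantities appears in (1.2).

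The square of the logarithm in (1.2) cannot be removed. A density of bounded $L_2$ norm may have a peak with mass of order $1/L$ and height of order $L$. On this peak, an oscillation with energy of order $L^2/n$ can be hidden at one of $M$ frequencies. No estimator can reliably locate it, whereas the kernel tuned to that frequency recovers it at a fraction of this cost.

In Section 2 we define the estimator and state the main oracle inequality, which has leading constant one and contains (1.1). In Section 3 we show that, for any fixed leading constant greater than one and large $L\le n$, the optimal remainder over $\{\|p\|_s\le1\}$, $2\le s\le\infty$, is of order
$$\frac Ln\,\Big\{\min\Big(L,\frac nL\Big)\Big\}^{1/(s-1)}$$
for the least favourable kernels. In Section 4 we determine how many kernels a theorem of Stone's type can accommodate. We also show that ordinary cross-validation may pay a price of order $M/n$. The main inequality is proved in Section 6.

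## 2. Aggregation of kernel estimators by blockwise medians

### 2.1. The Δ-risk and admissible kernels

Write $P[u]=\int up$, and let $P_n$ be the empirical measure, so that $\hat p_K=K*P_n$. Let $\mathcal F[f](\omega)=\int e^{i\omega\cdot x}f(x)\,dx$ be the Fourier transform, and put $\varphi=\mathcal F[p]$ and $\lambda=\mathcal F[K]$. Then
$$\begin{aligned}R_n(\hat p_K,p)&=\|K*p-p\|^2+\frac{\|K\|^2-\|K*p\|^2}{n}\\&=\frac1{(2\pi)^d}\int\Big(|1-\lambda|^2|\varphi|^2+\frac1n|\lambda|^2\big(1-|\varphi|^2\big)\Big).\end{aligned}\tag{2.1}$$
Replacing $\lambda$ by $\min\{1,(\operatorname{Re}\lambda)_+\}$ increases neither $|\lambda|$ nor $|1-\lambda|$, so it does not increase the MISE (Cline 1988). The corresponding kernel $\bar K$ is real and even. We call it the *admissible version* of $K$.

As in Rigollet (2006), define the *Δ-risk* $\Delta_n(K)=\|K*p-p\|^2+\|K\|^2/n$. Minimizing frequency by frequency, as in Watson and Leadbetter (1963), we find that its minimum over all kernels is
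$$\rho^2=\frac1{(2\pi)^d}\int\frac{|\varphi|^2}{1+n|\varphi|^2}.$$
Since $\|\bar K*p\|\le\|p\|$, we have $\Delta_n(\bar K)\le R_n(\hat p_K,p)+\|p\|^2/n$. Hence
$$\rho^2\le\min\Big\{\|p\|^2,\ R_n^*(p)+\frac{\|p\|^2}n\Big\}.\tag{2.2}$$

For $t\ge0$, put $\delta=\delta(t)=\|p\,\mathbb 1_{\{p>t\}}\|$. Splitting integrals according to whether $p\le t$ or $p>t$ gives
$$\|p\|^2\le t+\delta^2,\qquad P[u^2]\le t\|u\|^2+\delta\|u\|\,\|u\|_\infty .\tag{2.3}$$
For $t=0$, the second bound is used by Birgé and Massart (1997) for projection estimators. The next lemma makes it effective for an arbitrary kernel.

**Lemma 2.1.** *For a kernel $H$, put $N(H)^2=\|H*p\|^2+\|H\|^2/n$. Then*
$$\|H*p\|_\infty\le\sqrt n\,\rho\,N(H),\qquad P[(H*p)^2]\le\big(t+\sqrt n\,\rho\,\delta\big)N(H)^2 .$$

**Proof.** We have $N(H)^2=(2\pi)^{-d}\int|\mathcal F[H]|^2(|\varphi|^2+1/n)$ and $\|H*p\|_\infty\le(2\pi)^{-d}\int|\mathcal F[H]|\,|\varphi|$. The first bound follows from the Cauchy–Schwarz inequality, and the second then follows from (2.3). □

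### 2.2. Combining pairwise comparisons

Let $f_1,\dots,f_M\in L_2(\mathbb R^d)$, and let $T_{jk}=-T_{kj}$ be numbers meant to estimate $P[f_j-f_k]$. Put
$$a_{jk}=\|f_j\|^2-\|f_k\|^2-2T_{jk}+\tfrac12\|f_j-f_k\|^2 .$$
For a probability vector $\theta\in\mathbb R^M$, put $f_\theta=\sum_j\theta_jf_j$ and
$$V(\theta)=\sum_j\theta_j\|f_j\|^2-\|f_\theta\|^2,\qquad F(\theta)=\max_k\sum_j\theta_ja_{jk}-V(\theta).$$
The function $F$ is convex. Let $\hat\theta$ be its minimizer of smallest Euclidean norm. We call $f_{\hat\theta}$ the *aggregate* based on $(f_j)$ and $(T_{jk})$.

This is a form of $Q$-aggregation (Dai *et al.* 2012; Bellec 2017), modified so that $T_{jk}$ need not be a difference $T_j-T_k$.

**Lemma 2.2.** *For every $k$,*
$$\|f_{\hat\theta}-p\|^2\le\|f_k-p\|^2+\max_j\Big\{2\big|T_{jk}-P[f_j-f_k]\big|-\tfrac12\|f_j-f_k\|^2\Big\}.$$

**Proof.** By antisymmetry, $\sum_{j,k}\theta_j\theta_ka_{jk}=\frac12\sum_{j,k}\theta_j\theta_k\|f_j-f_k\|^2=V(\theta)$. By Kakutani's theorem, the correspondence $\theta\mapsto\arg\max_{\theta'}\sum_{j,k}\theta_j\theta'_ka_{jk}$ on the simplex has a fixed point, and $F$ vanishes there. Thus $F(\hat\theta)\le0$, and
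$$\|f_{\hat\theta}-p\|^2=\sum_j\hat\theta_j\|f_j-p\|^2-V(\hat\theta)\le\sum_j\hat\theta_j\big(\|f_j-p\|^2-a_{jk}\big).$$
The term in parentheses equals $\|f_k-p\|^2+2(T_{jk}-P[f_j-f_k])-\frac12\|f_j-f_k\|^2$. □

We take the $T_{jk}$ to be medians of means (Nemirovsky and Yudin 1983). Such estimates are used for estimator selection by Lerasle and Oliveira (2011), and in pairwise comparisons for aggregation by Mendelson (2019). Put
$$q=\lceil L\rceil+3,\qquad B=4q-1,$$
so that $4\le q\le7L$. Given $B$ disjoint blocks of $m$ observations each, let $\operatorname{Med}(f)$ be the median of the $B$ block averages of $f$. Since $B$ is odd, $\operatorname{Med}(-f)=-\operatorname{Med}(f)$. For a random variable $Y$, write $[Y]_q=(\mathbb E|Y|^q)^{1/q}$. Because $M^{1/q}\le e$,
$$\Big[\max_{j\le M}|Y_j|\Big]_q\le e\max_{j\le M}[Y_j]_q .\tag{2.4}$$

**Lemma 2.3.** *For every $f\in L_2(\mathbb R^d)$ and every Borel set $S$,*
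$$\big[\operatorname{Med}(f)-P[f]\big]_q\le8\kappa,\qquad\text{where }\ \kappa=\sqrt{P[f^2\mathbb 1_{S^c}]/m}+2P[\,|f|\mathbb 1_S].$$

**Proof.** Writing $f=f\mathbb 1_{S^c}+f\mathbb 1_S$, we see that the mean absolute error of a block average is at most $\kappa$. The error of the median exceeds $z$ only if that of at least $2q$ block averages does. This has probability at most $2^B(\kappa/z)^{2q}\le(4\kappa/z)^{2q}$. Integration bounds the $q$th moment by $2(4\kappa)^q$. □

These two lemmas give a first result, for arbitrary fixed functions.

**Proposition 2.1.** *Let $f_1,\dots,f_M\in L_2(\mathbb R^d)$ be deterministic, $n\ge B$, $m=\lfloor n/B\rfloor$ and $T_{jk}=\operatorname{Med}(f_j-f_k)$. Then, for every density $p\in L_2(\mathbb R^d)$,*
$$R_n(f_{\hat\theta},p)\le\min_k\|f_k-p\|^2+C\inf_{t\ge0}\Big\{\frac{Lt}n+\delta(t)^2\Big\}.$$

**Proof.** Fix $k$ and let $e_j=T_{jk}-P[f_j-f_k]$. Lemma 2.3 with $S=\{p>t\}$ gives $[e_j]_q\le8\|f_j-f_k\|(\sqrt{t/m}+2\delta)$. If $\|f_j-f_k\|=0$, the $j$th term in the maximum of Lemma 2.2 vanishes almost surely. Otherwise it is at most $2e_j^2/\|f_j-f_k\|^2$. Apply (2.4) and $1/m\le CL/n$. □

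This remainder does not tend to zero uniformly over $\{\|p\|\le1\}$. To do better, we use the fact that the candidates are kernel estimators.

### 2.3. Kernel oracle inequality

Let $c_0\le1/100$ be a positive absolute constant, fixed in Section 6. If $L>c_0\sqrt n$, put $\tilde p=0$. Otherwise, let $P'$ be the empirical measure of the first $\lceil n/2\rceil$ observations. From the remaining observations, form $B$ blocks of size $m=\lfloor\lfloor n/2\rfloor/B\rfloor$. Then $m\ge1$ and $1/m\le CL/n$. Define $\tilde p$ as the aggregate based on
$$f_j=\bar K_j*P_n,\qquad T_{jk}=\operatorname{Med}\big((\bar K_j-\bar K_k)*P'\big).\tag{2.5}$$
The sample is split only to compute the $T_{jk}$. The estimator itself is the kernel estimator with kernel $\sum_j\hat\theta_j\bar K_j$, computed from all $n$ observations.

**Theorem 2.1.** *Let $K_1,\dots,K_M$ be any kernels and let $L=\log M\le c_0\sqrt n$. Then, for every density $p\in L_2(\mathbb R^d)$ and every $t\ge0$,*
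$$R_n(\tilde p,p)\le R_n^*(p)+C\,r_n(t),\tag{2.6}$$
*where*
$$r_n(t)=\frac{Lt}n+\frac{L^2}n\big(\delta(t)^2+\rho^2\big)+\frac{L\,\delta(t)\,\rho}{\sqrt n}.$$

Section 6 contains the proof. The estimator does not depend on $t$, and the two extreme choices of $t$ give the following bounds.

**Corollary 2.1.** (i) *Inequality (1.1) holds for all $n\ge1$, $M\ge2$ and $d\ge1$, all kernels and all densities $p\in L_2(\mathbb R^d)$.*

(ii) *If $p$ is bounded, $L\le c_0\sqrt n$ and $R_n^*(p)\le\|p\|_\infty/L$, then*
$$R_n(\tilde p,p)\le R_n^*(p)+C\,\frac{\|p\|_\infty L}n .$$

**Proof.** If $L>c_0\sqrt n$, the root MISE of $\tilde p=0$ is $\|p\|\le\|p\|L/(c_0\sqrt n)$. Otherwise take $t=0$, so that $\delta=\|p\|$. By (2.2),
$$r_n(0)\le C\frac{\|p\|^2L^2}n+\frac{\|p\|L}{\sqrt n}\sqrt{R_n^*(p)},$$
which proves (i). For (ii), take $t=\|p\|_\infty$. Then $\delta=0$, and (2.2) gives $L\rho^2\le2\|p\|_\infty$. □

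Thus, under the conditions of (ii), the same estimator attains the classical rate with leading constant one, relative to kernel estimators that use the whole sample.

Infinite families can be treated by discretization. For example, let $d=1$ and let $k,\Omega\ge2$ be integers. Consider the even weights $\lambda:\mathbb R\to[0,1]$ that are non-increasing on $[0,\infty)$ and vanish on $[\Omega,\infty)$, and let $R^{\rm mon}$ be the infimum of their risks. Replacing $\lambda(\omega)$ by $\lambda(\lfloor|\omega|\rfloor)$ adds at most $1/n$ to the Δ-risk. Next, set the values below $1/k$ to zero and round the others up to multiples of $1/k^2$. This multiplies the Δ-risk by at most $(1-1/k)^{-2}$ and leaves at most $(\Omega+1)^{k^2}$ weights. By (1.2) with $\varepsilon=1/k$,
$$R_n(\tilde p,p)\le\Big(1+\frac Ck\Big)R^{\rm mon}+C\,\frac{1+k^5\|p\|^2(\log\Omega)^2}{n}.$$
A monotone oracle inequality of the kind proved by Rigollet (2006) therefore follows by counting, with no integrability condition on $\varphi$.

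## 3. Application to optimal rates of aggregation

Let $2\le s\le\infty$ and $s'=s/(s-1)$, with $s'=1$ and $1/(s-1)=0$ when $s=\infty$. For $A\ge1$, define the *price of aggregation with leading constant $A$* by
$$\Psi_{n,M}(s,A)=\sup_{K_1,\dots,K_M}\ \inf_{\hat p}\ \sup_{\|p\|_s\le1}\big\{R_n(\hat p,p)-A\,R_n^*(p)\big\}.$$
The infimum is over all estimators and the inner supremum is over densities. A dilation of $\mathbb R^d$ shows that replacing the unit ball by the ball of radius $Q$ multiplies this quantity by $Q^{s'}$. Put
$$\ell=\min(L,n),\qquad\psi_{n,M}(s)=\frac\ell n\Big\{\min\Big(\ell,\frac n\ell\Big)\Big\}^{1/(s-1)}.$$

**Theorem 3.1.** *Let $2\le s\le\infty$.*

(i) *For $A>1$, there is a constant $C_A$ depending only on $A$ such that $\Psi_{n,M}(s,A)\le C_A\,\psi_{n,M}(s)$ for all $n\ge1$ and $M\ge2$.*

(ii) *For $A\ge1$, there are positive constants $c$ and $\Lambda$ depending only on $A$ and $d$ such that $\Psi_{n,M}(s,A)\ge c\,\psi_{n,M}(s)$ whenever $\min(L,n)\ge\Lambda$.*

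For $L\le\sqrt n$ the price is $L^{s'}/n$. It passes from $L/n$ for bounded densities to $L^2/n$ for square-integrable ones. Part (ii) with $s=2$ and $A=2$ shows that the last term of (1.1) has the optimal order in this range. For $\sqrt n\le L\le n$ the price is the one given by Proposition 2.1, so that nothing is gained from the candidates being kernel estimators.

The lower bound rests on the following construction. Let
$$\phi(x)=\prod_{i=1}^d\frac{1-\cos x_i}{\pi x_i^2},\qquad\phi_b(x)=b^d\phi(bx).$$
The function $\phi$ is a density bounded by one, and its Fourier transform is supported in $[-1,1]^d$. For $0<\mu\le1$, $b>0$ and $0<\ell\le\min(L,2n\mu)$, put
$$w_j(x)=\mu\,\phi_b(x)\big(1+a\cos(3jbx_1)\big),\qquad a^2=\frac{\ell}{2n\mu},\qquad j=1,\dots,M.\tag{3.1}$$
Then $w_j\ge0$ and $\int w_j=\mu$. The Fourier transform of $w_j$ is supported in the union of $[-b,b]^d$ and its two translates by $\pm3jb$ in the first coordinate. Let $K_j^b$ be the kernel whose Fourier transform is the indicator of this union. Then
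$$K_j^b*w_j=w_j,\qquad\|K_j^b\|^2=3(b/\pi)^d\le b^d,\qquad\|w_j\|_s\le2\mu b^{d/s'}.\tag{3.2}$$

**Lemma 3.1.** *Let $f\in L_2(\mathbb R^d)$ be non-negative with $\int f=1-\mu$. Put $p_j=f+w_j$ and $c_d=\|\phi\|^2/8$. Then every estimator $\hat p$ satisfies*
$$\frac1M\sum_{j=1}^M\mathbb P_{p_j}\Big(\|\hat p-p_j\|^2\ge c_d\frac{\mu\ell b^d}n\Big)\ge\frac17 .$$

**Proof.** Put $p_0=f+\mu\phi_b$ and $u_j=p_j-p_0$. The Fourier transforms of the $u_j$ have disjoint supports, so the $u_j$ are orthogonal. Moreover,
$$\|u_j\|^2=\tfrac12\mu^2a^2b^d\|\phi\|^2=2c_d\,\mu\ell b^d/n .$$
The events $E_j=\{\|\hat p-p_j\|^2<c_d\mu\ell b^d/n\}$ are therefore disjoint. Since $\int u_j^2/p_0\le\mu a^2$, the likelihood ratio of the sample has second moment at most $(1+\mu a^2)^n\le e^{\ell/2}\le M^{1/2}$ under $p_0$. Two applications of the Cauchy–Schwarz inequality give
$$\frac1M\sum_j\mathbb P_{p_j}(E_j)\le\frac{M^{1/4}}M\sum_j\mathbb P_{p_0}(E_j)^{1/2}\le M^{-1/4}\le2^{-1/4}<\frac67 .\qquad\square$$

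**Proof of Theorem 3.1.** We begin with (ii). Take
$$\Lambda=\frac{14A}{c_d},\qquad\ell=\min(L,n),\qquad\mu=\max\Big(\frac\Lambda\ell,\frac\ell n\Big)\le1,\qquad b^d=\mu^{-s'}\ge1,$$
together with $f=(1-\mu)\phi$ and the kernels $K_j^b$. By (3.2), $\|p_j\|_s\le3$ and $K_j^b*p_j=p_j$. Since $\mu\ell\ge\Lambda$, formula (2.1) gives
$$A\,R_n^*(p_j)\le\frac{Ab^d}n\le\frac{c_d\,\mu\ell b^d}{14n}.$$
By Lemma 3.1, any estimator has risk at least $c_d\mu\ell b^d/(7n)$ at one of the $p_j$. The difference is at least
$$\frac{c_d\,\mu\ell b^d}{14n}=\frac{c_d}{14}\,\frac\ell n\,\mu^{-1/(s-1)}\ge\frac{c_d}{14\Lambda}\,\psi_{n,M}(s).$$
Passing from the ball of radius 3 to the unit ball loses a factor $3^{s'}\le9$.

For (i), we may assume that $A=1+\varepsilon$ with $0<\varepsilon\le1$. Let $\|p\|_s\le1$. Then $\|p\|\le1$ and, for every $x>0$,
$$\delta(t)^2\le t/x\qquad\text{when }t=x^{1/(s-1)}.\tag{3.3}$$
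Indeed, $\delta(t)^2\le t^{2-s}$ for finite $s$, and $\delta(1)=0$ for $s=\infty$. Let $c_\varepsilon\le c_0$ be a small positive constant depending only on $\varepsilon$. We distinguish three cases.

If $L\le c_\varepsilon\sqrt n$, apply Theorem 2.1 and (3.3) with $x=L$. By the arithmetic–geometric mean inequality, the remainder in (2.6) is at most
$$\Big(\frac\varepsilon2+Cc_\varepsilon^2\Big)\rho^2+\frac C\varepsilon\,\frac{Lt}n .$$
Here $Lt/n=\psi_{n,M}(s)$. If $Cc_\varepsilon^2\le\varepsilon/2$, the result follows from (2.2).

If $c_\varepsilon\sqrt n<L\le c_\varepsilon n$, set aside $n'=\lfloor\varepsilon n/2\rfloor$ observations. For $c_\varepsilon$ small enough, $n'\ge B$ and $n'\ge\varepsilon n/4$. Compute the kernel estimators from the other observations. By (2.1), this multiplies their risks by at most $n/(n-n')\le1+\varepsilon$. Apply Proposition 2.1 conditionally on these estimators, and use (3.3) with $x=n/L$. The remainder is at most $(C/\varepsilon)(L/n)(n/L)^{1/(s-1)}$. This suffices because $n/L\le L/c_\varepsilon^2$.

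If $L>c_\varepsilon n$, then $\psi_{n,M}(s)\ge c_\varepsilon\log2$, and the zero estimator has risk at most one. □

## 4. Application to asymptotically optimal kernel selection

Results of Stone's type compare an estimator with the oracle at each fixed density as $n\to\infty$. We now determine how many arbitrary kernels such a result can include. For a fixed kernel shape, the condition $\|K\|^2\ge D_n$ below says that the bandwidth is at most of order $D_n^{-1/d}$.

**Theorem 4.1.** *Let $2\le s<\infty$ and $M_n\ge2$, and let $D_n\to\infty$ with $D_n^{1-1/s}=o(\sqrt n)$. The following statements are equivalent.*

(i) *$\log M_n=O(D_n^{1-1/s})$.*

(ii) *For every sequence of families of $M_n$ kernels satisfying $\|K\|^2\ge D_n$, there are estimators $\hat p_n$ such that, for every density $p\in L_s(\mathbb R^d)$,*
$$\limsup_{n\to\infty}\frac{R_n(\hat p_n,p)}{R_n^*(p)}\le1 .$$

(iii) *Statement* (ii) *holds with the upper limit only required to be finite.*

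*Under* (i)*, one may take $\hat p_n=\tilde p$.*

For example, let $d=1$ and $D_n=n^{1/5}$, which corresponds to the usual order of the bandwidth. For any constant $c$, one can compete with $\exp(cn^{1/10})$ arbitrary kernels of this size at every square-integrable density. If $(\log M_n)/n^{1/10}$ is unbounded, there are families with which one cannot compete even up to a constant factor.

**Proof.** Write $L_n=\log M_n$. Assume (i) and fix a density $p\in L_s$. Since $\|K*p\|^2\le2\|K*p-p\|^2+2\|p\|^2$, formula (2.1) gives $nR_n^*(p)\ge D_n-2\|p\|^2$ for $n\ge2$. Thus, for large $n$, we have $R_n^*(p)\ge D_n/(2n)$ and, by (2.2), $\rho^2\le2R_n^*(p)$. Also $L_n^2=o(n)$.

Fix $\varepsilon>0$ and take $t=\varepsilon D_n^{1/s}$. Then $L_nt=O(\varepsilon D_n)$, with a constant that does not depend on $\varepsilon$, and
$$L_n^2\,\delta(t)^2\le L_n^2\,t^{2-s}\int_{\{p>t\}}p^s=o(D_n).$$
Hence $r_n(t)\le(O(\varepsilon)+o(1))R_n^*(p)$, and Theorem 2.1 gives (ii). Clearly (ii) implies (iii).

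Suppose now that (i) fails. For each $n$, take the kernels $K_j^{b_n}$, $j\le M_n$, with $b_n=\pi D_n^{1/d}$. Their squared norms equal $3D_n$. Put
$$\ell_n=\min(L_n,\sqrt n),\qquad\gamma_n=\ell_nD_n^{-1/s'},\qquad\mu_n=\frac{\sqrt{\gamma_n}}{\ell_n}=\gamma_n^{-1/2}D_n^{-1/s'} .$$
There is a subsequence along which $\gamma_n\to\infty$. Along it, $\mu_n\to0$ and eventually $\mu_n\ge1/\ell_n\ge\ell_n/n$. We may therefore define $w_{n,j}$ by (3.1) with parameters $\mu_n,b_n,\ell_n$. By (3.2), the norms of $w_{n,j}$ in $L_1$ and $L_s$, and hence in $L_2$, tend to zero uniformly in $j$.

Put $n_0=1$ and choose $n_1<n_2<\cdots$ in this subsequence so that the following conditions hold:

- the $L_1$, $L_2$ and $L_s$ norms of $w_{n_i,j}$ are at most $2^{-i}/n_{i-1}$ for all $j$;
- $D_{n_i}\ge1$ and $b_{n_{i+1}}\ge(3M_{n_i}+1)b_{n_i}$ for all $i\ge1$.

For a sequence $J=(j_i)$ with $1\le j_i\le M_{n_i}$, the function
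$$p_J=\Big(1-\sum_{i\ge1}\mu_{n_i}\Big)\phi+\sum_{i\ge1}w_{n_i,j_i}$$
is a density in $L_s$. For $n=n_i$, convolution with $K^{b_n}_{j_i}$ leaves $\phi$ and the first $i$ terms of the last sum unchanged. The norms of the later terms add up to at most $1/n$. Hence
$$R_n^*(p_J)\le n^{-2}+3D_n/n\le4D_n/n .\tag{4.1}$$

Let $\hat p_n$ be any estimators. For $n=n_i$, put
$$\alpha_i(J)=\mathbb P_{p_J}\Big(\|\hat p_n-p_J\|^2\ge c_d\sqrt{\gamma_n}\,D_n/n\Big).$$
Draw the $j_i$ independently and uniformly. Lemma 3.1, applied conditionally on all coordinates of $J$ except $j_i$, shows that $\alpha_i(J)$ has mean at least $1/7$. Since $0\le\alpha_i\le1$, Fatou's lemma shows that $\limsup_i\alpha_i(J)$ also has mean at least $1/7$. So there is a $J$ with $\alpha_i(J)\ge1/8$ for infinitely many $i$. For these $i$, (4.1) shows that the ratio of the risks at $p_J$ is at least $c_d\sqrt{\gamma_{n_i}}/32$, which tends to infinity. Thus (iii) fails. □

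Ordinary least squares cross-validation does not have the properties of $\tilde p$. It selects a minimizer $\hat K$ of
$$\mathrm{CV}(K)=\|\hat p_K\|^2-\frac2{n(n-1)}\sum_{i\ne l}K(X_i-X_l),$$
and its price can be linear in the number of kernels, even at a smooth bounded density.

**Proposition 4.1.** *Let $d=1$. There is a constant $c>0$ such that, for all large $n$ and all $M\ge1$, some family of $M+1$ bounded even kernels satisfies*
$$R_n^*(\phi)\le\frac1n\qquad\text{and}\qquad R_n(\hat p_{\hat K},\phi)\ge\frac{cM-1}n .$$

**Proof.** Let $K_0(x)=\sin x/(\pi x)$, whose risk at $\phi$ is at most $1/n$. For $1\le j\le M$, let $K_j=K_0+H_j$, where
$$H_j(x)=\frac{Mn}4\,\mathbb 1\Big\{\frac{j-1}{Mn^2}\le|x|<\frac j{Mn^2}\Big\}.$$
Then $\|H_j\|_1=1/(2n)$ and $\|H_j\|^2=M/8$.

Let $E$ be the event that two observations are at distance less than $n^{-2}$ and that no interval of length $n^{-2}$ contains three observations. The number of such pairs has mean tending to $\|\phi\|^2$ and bounded second moment. The expected number of such triples is $O(1/n)$. Hence $\mathbb P(E)$ is bounded away from zero for large $n$.

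On $E$ we have $0\le H_j*P_n\le M$, so that $\|H_j*P_n\|^2\le M/(2n)$. Also $|\hat p_{K_0}|\le1/\pi$. If $j$ is such that $H_j$ is positive at the difference of a close pair, then
$$\mathrm{CV}(K_j)-\mathrm{CV}(K_0)\le\frac1{\pi n}+\frac M{2n}-\frac Mn<0 .$$
Thus $\hat K\ne K_0$ on $E$. Since $H_j\ge0$, we have $\|H_j*P_n\|^2\ge M/(8n)$ for every $j\ge1$. Therefore $\|\hat p_{\hat K}-\phi\|^2\ge M/(16n)-\|\hat p_{K_0}-\phi\|^2$ on $E$. It remains to take expectations. □

## 5. Conclusion

Theorem 2.1 shows that the best of $M$ arbitrary kernel estimators can be mimicked at every square-integrable density. For large $M$ with $\log M\le\sqrt n$, the price is of order $\|p\|^2(\log M)^2/n$, and no estimator does better for all families of kernels. Theorem 3.1 gives the price over balls of $L_s$, and Theorem 4.1 gives the number of kernels for which optimality in Stone's sense remains possible.

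We leave one question open. With leading constant exactly one on the MISE scale, (2.6) contains the cross term $L\delta\rho/\sqrt n$. This term does not affect (1.1) or Theorem 3.1, but we do not know whether it is necessary.

## 6. Proof of Theorem 2.1

Throughout this section $L\le c_0\sqrt n$, the level $t$ is fixed, $\delta=\delta(t)$ and $r=r_n(t)>0$. Recall that $L\ge\log2$, $q\le7L$ and $1/m\le CL/n$. We use the inequality of Talagrand (1996) in the form given by Massart (2000).

**Lemma 6.1.** *Let $\mathcal U$ be a countable class of functions with $\sup|u|\le b$ and $P[u^2]\le\sigma^2$. Put $Z=\sup_{u\in\mathcal U}|P_n[u]|$ and $\eta(x)=\sigma\sqrt{x/n}+bx/n$. For $x>0$, each of the inequalities*
$$Z\le2\,\mathbb EZ+C\eta(x),\qquad Z\ge\tfrac12\mathbb EZ-C\eta(x)$$
*holds with probability at least $1-e^{-x}$.*

Integrating the first inequality gives $[Z]_q\le2\mathbb EZ+C\eta(q)$ and $[Z]_2\le2\mathbb EZ+C\eta(1)$. Consequently,
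$$[Z]_q\le2[Z]_2+C\eta(q),\qquad\mathbb P\big(Z<\tfrac14[Z]_2-C\eta(x)\big)\le e^{-x}\quad(x\ge1).\tag{6.1}$$
The same bounds hold with $P'$ in place of $P_n$. By separability, all suprema below may be restricted to countable classes.

In the next three lemmas, $H$ is the difference of two admissible kernels. Thus $H$ is even and $|\mathcal F[H]|\le1$. Put
$$g=H*p,\qquad h=H*P',\qquad N=N(H),$$
and note that $\|H\|\le\sqrt n\,N$. The density of $X_1-X_2$ is bounded by $\|p\|^2$, so that for every kernel $G$,
$$\mathbb E\,G(X_1-X_2)^2\le\|G\|^2\|p\|^2\le\|G\|^2(t+\delta^2).\tag{6.2}$$

**Lemma 6.2.** *If $P[u^2]\le1$ and $up\in L_2(\mathbb R^d)$, then $P[(H*(up))^2]^{1/2}\le2(t+\delta\|H\|)$.*

**Proof.** Define a seminorm by $|f|_H^2=(2\pi)^{-d}\int|\mathcal F[H]|\,|\mathcal F[f]|^2$. For $f=up\,\mathbb 1_{\{p\le t\}}$, we have $|f|_H^2\le\|f\|^2\le t$. For $f=up\,\mathbb 1_{\{p>t\}}$, the inequalities of Cauchy–Schwarz, Young and Hölder give
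$$|f|_H^2\le\|H\|\,\|f*f\|\le\|H\|\,\|f\|_{4/3}^2\le\|H\|\,\|u\sqrt p\|^2\,\big\|\sqrt p\,\mathbb 1_{\{p>t\}}\big\|_4^2\le\delta\|H\| .$$
Hence $|up|_H^2\le2(t+\delta\|H\|)$. The same bound applies to $wp$ for any bounded $w$ with $P[w^2]\le1$. By Plancherel's identity,
$$\big|P[w\cdot(H*(up))]\big|\le|up|_H\,|wp|_H\le2(t+\delta\|H\|).$$
Take $w$ proportional to the bounded function $H*(up)$. □

**Lemma 6.3.** *The error $e=\operatorname{Med}(h)-P[H*P_n]$ satisfies $[e]_q\le C(N+\sqrt r)\sqrt r$.*

**Proof.** Since $H$ is even, $P[h]=P'[g]$ and $P[H*P_n]=P_n[g]$. Thus
$$e=\big(\operatorname{Med}(h)-P[h]\big)+(P'-P)[g]-(P_n-P)[g].$$
Apply (6.1) to the single function $g-P[g]$. By Lemma 2.1, each of the last two terms has $q$th moment norm at most
$$C\Big(\sqrt{\frac{L\,P[g^2]}n}+\frac{L\|g\|_\infty}n\Big)\le CN\Big(\sqrt{\frac{Lt}n+\frac{L\delta\rho}{\sqrt n}}+\frac{L\rho}{\sqrt n}\Big)\le CN\sqrt r .$$

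For the first term, put $\tau=t+m\delta^2$ and $S=\{p>\tau\}$. Then $\|p\mathbb 1_S\|\le\delta$ and $P[\mathbb 1_S]\le\delta^2/\tau\le1/m$. Define
$$Z_1=P[h^2\mathbb 1_{S^c}]^{1/2},\qquad Z_2=P[\,|h|\mathbb 1_S].$$
The blocks are independent of $h$. Applying Lemma 2.3 conditionally on $h$, we obtain
$$\big[\operatorname{Med}(h)-P[h]\big]_q\le8m^{-1/2}[Z_1]_q+16[Z_2]_q .\tag{6.3}$$

We first bound second moments. By Lemma 2.1 and (6.2),
$$\mathbb E\,P[h^2]\le P[g^2]+\frac2n\,\mathbb E\,H(X_1-X_2)^2\le N^2\big(3t+2\delta^2+\sqrt n\,\rho\,\delta\big).$$
Since $Z_1^2\le P[h^2]$ and $Z_2^2\le P[\mathbb 1_S]\,P[h^2]\le P[h^2]/m$, it follows that
$$m^{-1/2}[Z_1]_2+[Z_2]_2\le CN\sqrt r .\tag{6.4}$$
Because $L\le\sqrt n$, we also have
$$\frac{L\|H\|}n\Big(\sqrt{\frac tm}+\delta\Big)\le N\Big(\sqrt{\frac tm}+\frac{L\delta}{\sqrt n}\Big)\le CN\sqrt r .\tag{6.5}$$

To pass to $q$th moments, we use the identity $P[hu]=P'[H*(up)]$. The variable $Z_1$ is the supremum of $|P'[H*(up)]|$ over the functions $u$ that vanish on $S$ and satisfy $P[u^2]\le1$. For such $u$ we have $\|up\|\le\sqrt\tau$, and so $\|H*(up)\|_\infty\le\sqrt\tau\,\|H\|$. By (6.1) and Lemma 6.2,
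$$m^{-1/2}[Z_1]_q\le2m^{-1/2}[Z_1]_2+C\frac Ln\big(t+\delta\|H\|\big)+C\frac{L\|H\|}n\sqrt{\frac\tau m}.$$
Since $\sqrt{\tau/m}\le\sqrt{t/m}+\delta$, inequalities (6.4) and (6.5) bound this by $C(N\sqrt r+r)$.

The variable $Z_2$ is the supremum of $|P'[H*(up)]|$ over the functions $u$ with $|u|\le\mathbb 1_S$. For such $u$,
$$\|H*(up)\|_\infty\le\delta\|H\|,\qquad\|H*(up)\|\le\|H\|\,\|up\|_1\le\|H\|/m .$$
By (2.3), $P[(H*(up))^2]\le\|H\|^2(t/m+\delta^2)/m$. Then (6.1), (6.4) and (6.5) give
$$[Z_2]_q\le2[Z_2]_2+C\frac{L\|H\|}n\Big(\sqrt{\frac tm}+\delta\Big)\le CN\sqrt r .$$
Substituting the last two bounds in (6.3) proves the lemma. □

**Lemma 6.4.** *The constant $c_0$ and an absolute constant $C_1\ge1$ can be chosen so that, whenever $N\ge C_1\sqrt r$,*
$$\mathbb P\big(\|H*P_n\|<N/12\big)\le\min\big(M^{-4},\,Cr/N^2\big).$$

**Proof.** Put $Z=\|H*P_n\|=\sup_{\|u\|\le1}|P_n[H*u]|$. Then
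$$\mathbb EZ^2=(1-1/n)\|g\|^2+\|H\|^2/n\ge N^2/2,$$
so that $[Z]_2/4\ge N/6$. For $\|u\|\le1$ we have $\|H*u\|\le1$ and $\|H*u\|_\infty\le\|H\|$. By (2.3), we may apply (6.1) with $b=\|H\|$ and $\sigma^2=t+\delta\|H\|$. For $x=4q$,
$$\eta(x)^2\le C\Big(\frac{Lt}n+\frac{L\delta}{\sqrt n}N+\frac{L^2}nN^2\Big)\le C\big(C_1^{-2}+C_1^{-1}+c_0^2\big)N^2 .$$
Choose $C_1$ large and $c_0$ small enough for the term $C\eta(x)$ in (6.1) to be at most $N/12$. Then $\mathbb P(Z<N/12)\le e^{-4q}\le M^{-4}$.

For the second bound, put $G=H*H$ and write
$$Z^2=\frac{\|H\|^2}n+\frac1{n^2}\sum_{i\ne l}G(X_i-X_l).$$
Since $|\mathcal F[G]|\le|\mathcal F[H]|$, we have $N(G)\le N$. The variance formula for $U$-statistics, Lemma 2.1 and (6.2) give
$$\operatorname{Var}(Z^2)\le\frac4n\,P[(G*p)^2]+\frac2{n^2}\,\mathbb E\,G(X_1-X_2)^2\le CN^2r .$$
As $\mathbb EZ^2\ge N^2/2$, Chebyshev's inequality completes the proof. □

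We can now prove the theorem. Let $k$ be an index attaining $R_n^*(p)$, so that $\mathbb E\|f_k-p\|^2\le R_n^*(p)$ for the functions in (2.5). Let $e_j$ and $N_j$ be the quantities associated with $H_j=\bar K_j-\bar K_k$, and put
$$W_j=\Big(2|e_j|-\tfrac12\|H_j*P_n\|^2\Big)_+ .$$
By Lemma 2.2, it suffices to show that $\mathbb E\max_jW_j\le Cr$. Define
$$\xi=\max_j\frac{|e_j|}{(N_j+\sqrt r)\sqrt r}.$$
Lemma 6.3 and (2.4) give $[\xi]_4\le[\xi]_q\le C$.

If $N_j<C_1\sqrt r$, then $W_j\le C\xi r$. If $N_j\ge C_1\sqrt r$, then $2|e_j|\le4\xi N_j\sqrt r$, and we consider the event $E_j=\{\|H_j*P_n\|<N_j/12\}$. Outside $E_j$,
$$W_j\le\Big(4\xi N_j\sqrt r-\frac{N_j^2}{288}\Big)_+\le C\xi^2r .$$
On $E_j$, Hölder's inequality and the two bounds of Lemma 6.4 give
$$\mathbb E\big[W_j\mathbb 1_{E_j}\big]\le4N_j\sqrt r\,[\xi]_4\,\mathbb P(E_j)^{1/2}\,\mathbb P(E_j)^{1/4}\le CN_j\sqrt r\cdot\frac{\sqrt r}{N_j}\cdot\frac1M=\frac{Cr}M .$$
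Summing the last bound over $j$, we conclude that
$$\mathbb E\max_jW_j\le Cr\,\big(\mathbb E\xi+\mathbb E\xi^2+1\big)\le Cr,$$
which proves (2.6). □
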